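# Exact Sampling of Two-Dimensional Euclidean Field Theories without a Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an exact sampler for the continuum $P(\phi)_2$ measures on a torus. These targets have a density $e^{-U}$ relative to a Gaussian reference measure, but $U$ is a renormalised functional of infinitely many coordinates and is unbounded below. For every polynomial $P$ that is bounded below, we draw the first $D$ Fourier coefficients of the field with no truncation error. On average this takes at most five draws from one fixed truncated model and $O(D\log D)$ further operations. For the $\Phi^4_2$ model the total expected cost is polynomial in the volume and the coupling constants, in every phase. The method combines a second order control variate, subsampling, and an importance sampler for the tails of Gaussian polynomials whose weights obey deterministic bounds. We also show that a sample can be refined indefinitely.

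## 1 Introduction

Many targets in statistics and physics are measures on a function space, specified by a density $e^{-U}$ relative to a Gaussian reference measure. The preconditioned Crank–Nicolson algorithm (Beskos et al., 2008) and the Boomerang Sampler (Bierkens et al., 2020; Dobson & Bierkens, 2023) use this structure to remain efficient as the discretisation is refined. What they simulate in practice is nevertheless a truncated target. In the diffusion bridge experiment of Bierkens et al. (2020), the number of reflections per coefficient falls quickly with the level of the coefficient. This suggests asking whether all the discarded levels can be accounted for with a finite amount of work.

For diffusion paths they can. Beskos & Roberts (2005) treated scalar diffusions. Blanchet & Zhang (2020) treated multivariate diffusions with infinite expected running time, and Blanchet et al. (2026) obtained finite expected cost for multivariate diffusions and bridges. These methods evaluate the process at points.

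In two dimensions the natural reference measure is the free field, which has no point values. The basic non-Gaussian targets are the $P(\phi)_2$ measures of quantum field theory (Nelson, 1966; Simon, 1974). They are usually simulated on lattices, and the results are extrapolated to zero spacing. There are mixing estimates that are uniform in the spacing (Bauerschmidt & Dagallier, 2024), but we know of no sampler for the continuum measure itself with finite expected cost.

The standard devices do not give one. Rejection from the reference measure fails because $e^{-U}$ is unbounded. The series method (Devroye, 1986) would need quadrature in a growing number of dimensions. Randomised truncation (Rhee & Glynn, 2015; Agapiou et al., 2018) meets its divergent borderline, since a level with $D$ coefficients costs $D$ operations and has variance of order $1/D$, up to logarithms. It also produces signed estimators, which in general cannot be made nonnegative (Jacob & Thiery, 2015).

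We prove three results.

1. For every $P(\phi)_2$ model on a torus, sampling the continuum measure reduces to sampling one truncation of polynomial size (Theorem 2.1). The extra cost for $D$ coefficients is $O(D\log D)$, which is optimal up to the logarithm.
2. For $\Phi^4_2$, the total cost is polynomial in the volume and the couplings (Theorem 3.1). No weak coupling assumption is made.
3. Further coefficients of the same field can be drawn on demand (Proposition 4.1).

From the Boomerang Sampler we borrow the idea of combining a second order Taylor control variate with subsampling, and of correcting a Gaussian reference by thinning. Thinning needs computational bounds that hold surely. Most of our work goes into turning Nelson's probabilistic stability argument into such bounds. The simulation of a last exceptional level resembles the record-breaker method of Blanchet et al. (2017). The second result also uses the Ising approximation of Simon & Griffiths (1973) and the algorithm of Jerrum & Sinclair (1993).

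### Notation

We write $f\mu$ for the measure with density $f$ relative to $\mu$. The symbol $\mu_0$ denotes a product of standard normal distributions on the coordinates under discussion, and $\mathbb E$ and $\|\cdot\|_2$ refer to it. Cost is counted in the real number model: arithmetic operations, comparisons, elementary functions and uniform random draws have unit cost. Constants in $O(\cdot)$ depend only on the degree $q$ of $P$.

## 2 The Continuum Sampler

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and $m>0$. For $k\in\mathbb Z^2$ put
$$c_k=(m^2+4\pi^2|k|^2)^{-1},\qquad e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x).$$
Under $\mu_0$ the coordinates $(\xi_k)_{k\in\mathbb Z^2}$ are independent standard normals, and $\sum_k\sqrt{c_k}\,\xi_ke_k$ is the free field of mass $m$. Let $K_n=\{k:|k|_\infty\le2^n\}$ and $D_n=|K_n|$, and let $\mathcal F_n$ be generated by the coordinates in $K_n$. The field at level $n$ and its pointwise variance are
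$$\phi_n=\sum_{k\in K_n}\sqrt{c_k}\,\xi_ke_k,\qquad v_n=\sum_{k\in K_n}c_k.$$

Let $P(u)=\sum_{j=1}^qp_ju^j$, with $q$ even and $p_q>0$. Its Wick ordering is $P_n(u)=\mathbb E\,P(u+i\sqrt{v_n}\,g)$, where $g$ is standard normal. Define
$$U_n=\int_{\mathbb T^2}P_n(\phi_n(x))\,dx,\qquad Z_n=\mathbb Ee^{-U_n},\qquad \Pi_n=Z_n^{-1}e^{-U_n}\mu_0,$$
where $\Pi_n$ is a measure on $\mathbb R^{K_n}$. The sequence $U_n$ converges almost surely and in $L^2$ to a limit $U$, and $Z=\mathbb Ee^{-U}$ is finite. These classical facts also follow from Lemmas 2.2 and 2.5 below. Our target is the $P(\phi)_2$ measure
$$\Pi=Z^{-1}e^{-U}\mu_0.$$

Fix $A\ge2$ such that $1/A\le m\le A$, $p_q\ge1/A$ and $|p_j|\le A$ for all $j$. A torus of side $L$ is rescaled to $\mathbb T^2$ by replacing $(m,P)$ with $(Lm,L^2P)$. Thus $A$ measures both volume and coupling strength.

**Theorem 2.1.** *There is $C=C(q)$ such that the following holds with $n_\star=\lceil C\log A\rceil$. For every $n\ge n_\star$ there is an algorithm whose output has exactly the law of $(\xi_k)_{k\in K_n}$ under $\Pi$. In expectation it uses at most five independent draws from $\Pi_{n_\star}$ and $O(D_n\log D_n)$ further operations. Including those draws, its expected cost is at most*
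$$\exp(A^{O(1)})+O(D_n\log D_n).$$

Lower levels are obtained by discarding coordinates. The proof uses the model only through the next lemma, which is proved in Appendix A. Put
$$\Delta_n=U_{n+1}-U_n,\qquad H_n=1+\int_{\mathbb T^2}\phi_n^{2q}\,dx.$$

**Lemma 2.2.** *There is $\kappa_n=(A(n+2))^{O(1)}$ such that, for $0\le l\le n$:*

1. *$-\kappa_n\le U_n\le\kappa_nH_n$, $\ \|H_n\|_2\le\kappa_n$, and $\mathbb E[H_n^2\mid\mathcal F_l]^{1/2}\le\kappa_nH_l$.*
2. *$(U_n)$ is a centred martingale. Given the coordinates in $K_l$, an unbiased estimator of $\mathbb E[\Delta_n^2\mid\mathcal F_l]$ with values in $[0,\kappa_n4^{-n}H_l]$ can be generated at expected cost $O((l+1)4^l+n)$.*
3. *All of $U_0,H_0,\dots,U_n,H_n$ can be evaluated at cost $O((n+1)4^n)$. Their coefficients as polynomials in $\xi$ can be listed at cost $2^{O(n+1)}$.*

### 2.1 Thinning with computational bounds

Let $\nu$ be a finite signed measure. A *$(b,T)$-sampler* for $\nu$ is an algorithm of expected cost at most $T$ that returns a pair $(X,w)$ with
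$$|w|\le b,\qquad \mathbb E[wf(X)]=\int f\,d\nu$$
for all bounded measurable $f$. We call $b$ its *bound*, and we call the sampler *positive* if $w\ge0$. A sampler for a real number is a bounded unbiased estimator of it. We use three operations.

*Multiplication.* The weight may be multiplied by a bounded function of $X$, or by a conditionally independent bounded unbiased estimator of one. This multiplies the measure by that function.

*Superposition.* Suppose $\nu_i$ has a $(b_i,T_i)$-sampler and $b\ge\sum_ib_i$. Select $i$ with probability $b_i/b$, run its sampler, and multiply the weight by $b/b_i$. If no index is selected, return weight zero. This is a sampler for $\sum_i\nu_i$ with bound $b$ and cost
$$O\Big(1+b^{-1}\sum_ib_iT_i\Big).\tag{1}$$
Our infinite families $(b_i)$ consist of finitely many geometric sequences, so the selection is elementary.

*Thinning.* Given a positive sampler, accept $X$ with probability $w/b$, and repeat until acceptance. The output has law $\nu/\nu(1)$, where $\nu(1)$ is the total mass. The expected number of trials is $b/\nu(1)$. By Wald's identity the expected cost is $O(Tb/\nu(1))$.

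The following lemma supplies our bounds. It is proved in Appendix B.

**Lemma 2.3.** *There is $a=a(q)\ge2$ with the following property. Let $Q$ be a polynomial of degree at most $2q$ in $D\ge2$ variables, given by its coefficients, with $\|Q\|_2\le1$. Let $t\ge(a\log D)^a$.*

1. *The measure $\mathbf 1\{|Q|>t\}\mu_0$ has a positive $(\exp(-t^{1/a}),O(D^a))$-sampler.*
2. *If $t$ also exceeds a constant depending on $q$, then $|Q|\mathbf 1\{|Q|>t\}\mu_0$ has a positive $(\exp(-t^{1/a}/2),O(D^a))$-sampler.*

Fix $\delta=1/(100a)$. The proofs use finitely many inequalities of the form $\kappa_j^{O(1)}\le2^{\varepsilon j}$, with $\varepsilon>0$ depending only on $q$. We choose the constant $C$ in $n_\star$ so that all of them hold for every $j\ge n_\star$.

Call a measure *negligible at level $j\ge n_\star$* if it has a sampler with bound $\exp(-2^{\varepsilon j})$ and cost $2^{O(j)}$, for such an $\varepsilon$. Multiplication by a factor of size $\exp(\kappa_j^{O(1)})$ and cost $2^{O(j)}$ preserves this property. In a superposition we give a negligible measure the larger bound $2^{-\Gamma j}$. The constant $\Gamma$ is chosen so that bound times cost is at most $2^{-j}$.

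We also need to divide by unknown normalising constants. For this we randomise a geometric series, as in Lyne et al. (2015).

**Lemma 2.4.** *Let $\widetilde\Pi=\widetilde Z^{-1}e^{-\widetilde U}\mu_0$ be a probability measure. Suppose that $\widetilde U\le R$ on an event $G$, and that $\mathbf 1_{G^c}\mu_0$ has a positive sampler with bound $1/2$. Then $1/\widetilde Z$ has an unbiased estimator in $[0,2e^R]$. It uses one draw from $\widetilde\Pi$, one evaluation of $\mathbf 1_Ge^{\widetilde U}$, and on average one call to that sampler.*

*Proof.* Draw $\xi\sim\widetilde\Pi$. Draw $N\ge0$ with $\mathbb P(N=i)=2^{-i-1}$, and obtain weights $w_1,\dots,w_N$ from the sampler, all independently. Return
$$\mathbf 1_G(\xi)e^{\widetilde U(\xi)}\cdot2^{N+1}w_1\cdots w_N.$$
The first factor is at most $e^R$ and has mean $\mu_0(G)/\widetilde Z$. The second is at most $2$ and has mean $\sum_i\mu_0(G^c)^i=1/\mu_0(G)$. ∎

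Put $R_n=\kappa_n^2(a\log D_n)^a$. Since $\|U_n\|_2\le\kappa_n^2$, Lemma 2.3 shows that
$$\mathbf 1\{|U_n|>R_n\}\mu_0\ \text{ has a positive }\big(\tfrac14,\,2^{O(n+1)}\big)\text{-sampler}.\tag{2}$$
Hence $1/Z_{n_\star}$ has a nonnegative unbiased estimator bounded by $\exp(\kappa_{n_\star}^{O(1)})$. A negligible measure therefore remains negligible after division by $Z_{n_\star}$, at the price of one draw from $\Pi_{n_\star}$.

### 2.2 Truncated targets

We first construct samplers for the truncated measures whose bounds do not grow with the level. Define the events
$$G_l=\{H_l\le2^{\delta l}\}.$$
For $n\ge l\ge n_\star$, Lemma 2.2(1) gives
$$e^{-(U_j-U_l)}\le\exp(2^{2\delta n})\quad\text{on }G_l,\qquad l\le j\le n+1.\tag{3}$$

**Lemma 2.5.** *Let $n\ge l\ge n_\star$.*

1. *Fix the coordinates in $K_l$ at any value in $G_l$. The measure $e^{-(U_n-U_l)}\mu_0$ on the remaining coordinates of $K_n$ has a positive $(2,O(n4^n))$-sampler.*
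2. *The measure $Z_{n_\star}^{-1}e^{-U_n}\mu_0$ on $\mathbb R^{K_n}$ has a positive $(2,O(n4^n))$-sampler that uses, in addition, at most one draw from $\Pi_{n_\star}$.*

*Proof.* For part 1, consider the events $B_j=\{|\Delta_j|>2^{-j/2}\}$ for $l\le j<n$. Split the measure according to the last of them that occurs, if any does.

If none occurs, then $|U_n-U_l|\le\sum_{j\ge l}2^{-j/2}\le\log(3/2)$. Drawing from $\mu_0$ and using the density of this piece as the weight gives a positive sampler with bound $3/2$.

Suppose that $B_j$ is the last to occur. The density is then at most $\frac32e^{-(U_{j+1}-U_l)}\le\frac32\exp(2^{2\delta j})$. By Lemma 2.2(2), the conditional $L^2$ norm of $\Delta_j$ is at most $2^{-3j/4}$. Apply Lemma 2.3 on the free coordinates of $K_{j+1}$, with $Q=2^{3j/4}\Delta_j$ and $t=2^{j/4}$. This samples $\mathbf 1_{B_j}\mu_0$ with bound $\exp(-2^{25\delta j})$. Append independent normal coordinates up to level $n$, and multiply by the density and by the indicator that $B_j$ is last. Apart from the cost $O(n4^n)$ of this step, the piece is negligible at level $j$. Superposition proves part 1.

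For part 2 use the same events with $l=n_\star$ and no coordinates fixed. Again $\|\Delta_j\|_2\le\kappa_j2^{-j}\le2^{-3j/4}$. For the piece where no $B_j$ occurs, draw from $\Pi_{n_\star}$ and append normal coordinates. The weight is $e^{-(U_n-U_{n_\star})}$ times the indicator of this piece, so it is at most $3/2$. Where $B_j$ is last we have $e^{-U_n}\le\frac32e^{\kappa_{j+1}}$. We treat this piece as before and then divide by $Z_{n_\star}$. ∎

### 2.3 Subsampling the fine scales with a control variate

The effect of all levels beyond $l$ on the coordinates in $K_l$ is the factor
$$\rho_l=\mathbb E[e^{-(U-U_l)}\mid\mathcal F_l].$$

**Proposition 2.6.** *Let $l\ge n_\star$. For any value in $G_l$ of the coordinates in $K_l$, there is an unbiased estimator $\widehat\rho_l\in[0,2]$ of $\rho_l$ with expected cost $O(D_l)$.*

*Proof.* All expectations and norms in this proof are conditional on the given coordinates. Put $X_n=U_n-U_l$ and $\psi(u)=e^{-u}-1+u$.

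Jensen's inequality gives $\mathbb Ee^{-X_n}\le\rho_l$, and Fatou's lemma gives $\liminf_n\mathbb Ee^{-X_n}\ge\rho_l$. The martingale property gives $\mathbb E[e^{-X_n}\Delta_n]=0$. Telescoping, we obtain
$$\rho_l=1+\sum_{n\ge l}\mathbb E\big[e^{-X_n}\psi(\Delta_n)\big].\tag{4}$$

The $n$th term has size about $4^{-n}$ and costs about $4^n$ to simulate, so (1) would diverge. We therefore subtract its quadratic part, which can be estimated from a much coarser field. Let
$$r=\max(l,\lceil n/2\rceil),\qquad Y=U_n-U_r.$$
The $n$th term of (4) is $I_n+I_n'$, where
$$I_n=\tfrac12\mathbb E\big[e^{-X_r}\,\mathbb E(\Delta_n^2\mid\mathcal F_r)\big],\qquad
I_n'=\mathbb E\big[e^{-X_r}\{e^{-Y}\psi(\Delta_n)-\tfrac12\Delta_n^2\}\big].$$

*The quadratic term.* Replace the inner expectation in $I_n$ by the estimator of Lemma 2.2(2). Put $Q=2^{-n/16}H_r$ and $t=2^{n/16}$. Lemma 2.2(1) gives $\|Q\|_2\le1$.

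For the contribution of $\{Q\le t\}$, use Lemma 2.5(1) up to level $r$. The bound is at most $\kappa_n4^{-n}2^{n/8}\le2^{-7n/4}$, and the cost is $O(l4^l+n2^n)$.

On $\{Q>t\}$ the integrand is at most $\exp(2^{2\delta n})Q$, by (3). Since $t^{1/a}\ge2^{6\delta n}$, Lemma 2.3(2) shows that this contribution is negligible at level $n$.

*The remainder.* Keep $t$ and now put
$$Q=2^{-n/16}\big(4^rY^2+4^n\Delta_n^2\big).$$
A Gaussian polynomial $F$ of degree at most $q$ satisfies $\|F^2\|_2\le3^q\|F\|_2^2$, by hypercontractivity (Janson, 1997, Chapter 5). Lemma 2.2(2) and the orthogonality of martingale increments therefore give $\|Q\|_2\le1$.

On $\{Q\le t\}$ we have $|\Delta_n|\le2^{-15n/16}$ and $|Y|\le2^{-7n/16}$. Hence
$$\big|e^{-Y}\psi(\Delta_n)-\tfrac12\Delta_n^2\big|\le2|Y|\Delta_n^2+|\Delta_n|^3\le3\cdot2^{-37n/16}.$$
Use Lemma 2.5(1) up to level $r$ and append normal coordinates up to level $n+1$. The bound is $6\cdot2^{-37n/16}\le2^{-9n/4}$, and the cost is $O(n4^n)$.

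The integrand of $I_n'$ also equals
$$e^{-X_{n+1}}-e^{-X_n}(1-\Delta_n)-\tfrac12e^{-X_r}\Delta_n^2.$$
On $\{Q>t\}$ its absolute value is at most $4\exp(2^{2\delta n})Q$. This contribution is again negligible at level $n$.

*Superposition.* The bounds of all the pieces, over $n\ge l$, sum to at most $1$. We obtain an unbiased estimator of $\rho_l-1$ with values in $[-1,1]$. By (1) its cost is of order
$$1+\sum_{n\ge l}\Big(2^{-7n/4}(l4^l+n2^n)+2^{-9n/4}\,n4^n+2^{-n}\Big)=O(l2^{l/4}).$$
Adding $1$ gives $\widehat\rho_l$. ∎

### 2.4 Simulation

*Proof of Theorem 2.1.* Let $\tau$ be the first level $l\ge n$ at which $G_l$ holds. It is almost surely finite, because $\mu_0(G_l^c)\le\kappa_l2^{-\delta l}$. For bounded $\mathcal F_n$-measurable $f$,
$$\mathbb E[fe^{-U}]=\mathbb E[f\mathbf 1_{G_n}e^{-U_n}\rho_n]+\sum_{j\ge n}\mathbb E\big[f\mathbf 1\{\tau=j+1\}e^{-U_{j+1}}\rho_{j+1}\big].\tag{5}$$
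We sample each term after dividing it by $Z_{n_\star}$.

For the first term, multiply the sampler of Lemma 2.5(2) by $\mathbf 1_{G_n}\widehat\rho_n$. This gives a positive sampler with bound $4$.

For the $j$th term of the sum, note that $\{\tau=j+1\}\subset G_j^c\cap G_{j+1}$. Apply Lemma 2.3 with $Q=2^{-\delta j/2}H_j$ and $t=2^{\delta j/2}$. It shows that $\mathbf 1_{G_j^c}\mu_0$ is negligible at level $j$. Multiply by
$$\mathbf 1\{\tau=j+1\}e^{-U_{j+1}}\widehat\rho_{j+1}\in[0,2e^{\kappa_{j+1}}],$$
divide by $Z_{n_\star}$, and keep the coordinates in $K_n$. The result is negligible, with a positive sampler.

Superposition gives a positive sampler for $Z/Z_{n_\star}$ times the required marginal of $\Pi$. It has bound $5$ and cost $O(n4^n)$, and it uses at most one draw from $\Pi_{n_\star}$. Jensen's inequality gives $Z\ge Z_{n_\star}$, so thinning takes at most five trials on average.

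Finally, $\Pi_{n_\star}$ can be sampled by rejection from $\mu_0$, with acceptance probability $\exp(-U_{n_\star}-\kappa_{n_\star})$. Since $Z_{n_\star}\ge1$, this costs $\exp(A^{O(1)})$. ∎

## 3 Scaling for large volume and strong coupling

The exponential term in Theorem 2.1 comes only from the fixed truncation $\Pi_{n_\star}$. For the $\Phi^4_2$ model it can be removed. The following result holds on both sides of the phase transition of that model (Glimm et al., 1975) and at the transition itself.

**Theorem 3.1.** *Let $P(u)=\lambda u^4+\beta u^2$, with $\lambda>0$ and $\beta\in\mathbb R$. For every $n$, the coordinates in $K_n$ can be drawn exactly from their law under $\Pi$ at expected cost*
$$A^{O(1)}+O(D_n\log D_n).$$

A lattice field and a Fourier truncation can both be written as functions of the coordinates $\xi$. They then share the reference measure $\mu_0$, and their potentials are close. The lattice model is ferromagnetic, which leads to the following proposal. It is constructed in Appendix C.

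**Lemma 3.2.** *Let $P$ be as in Theorem 3.1 and let $n=n_\star$. There are a function $\widetilde U:\mathbb R^{K_n}\to(-\infty,\infty]$ and a polynomial $Q\ge0$ of degree at most $8$ such that:*

1. *$\|Q\|_2\le\kappa_n^{O(1)}$ and $\widetilde U\ge-\kappa_n^{O(1)}$.*
2. *$|\widetilde U-U_n|\le1$ on $G=\{Q\le2^n\}$.*
3. *At expected cost $2^{O(n)}$ one can list the coefficients of $Q$, evaluate $\widetilde U$, and draw from the probability measure $\widetilde\Pi=\widetilde Z^{-1}e^{-\widetilde U}\mu_0$.*

*Proof of Theorem 3.1.* By Theorem 2.1 it suffices to sample $\Pi_n$, for $n=n_\star$, at cost $2^{O(n)}=A^{O(1)}$. Write
$$\widetilde Z^{-1}e^{-U_n}\mu_0=\mathbf 1_Ge^{\widetilde U-U_n}\widetilde\Pi+\widetilde Z^{-1}\mathbf 1_{G^c}e^{-U_n}\mu_0.\tag{6}$$
The first term has a positive sampler with bound $e$.

By Lemma 2.3, $\mathbf 1_{G^c}\mu_0$ is negligible at level $n$. Together with (2), this lets us apply Lemma 2.4 to the event $G\cap\{|U_n|\le R_n\}$, with $R=R_n+1$. We obtain a nonnegative estimator of $1/\widetilde Z$ bounded by $\exp(\kappa_n^{O(1)})$. Since $e^{-U_n}\le e^{\kappa_n}$, the second term of (6) is negligible.

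Thus (6) has a positive sampler with bound $3$ and cost $2^{O(n)}$. Its mass is $Z_n/\widetilde Z$, and
$$\widetilde Z\le eZ_n+\exp(\kappa_n^{O(1)})\,\mu_0(G^c)\le eZ_n+1\le4Z_n.$$
Thinning takes at most twelve trials on average. ∎

## 4 Application: refining a single sample

The resolution need not be chosen in advance.

**Proposition 4.1.** *Let $l<n$. Given the coordinates in $K_l$, those in $K_n\setminus K_l$ can be drawn exactly from their conditional law under $\Pi$. If the given coordinates have their law under $\Pi$, the expected cost is finite.*

*Proof.* Fix the given coordinates. Let $n'$ be the least integer with $n'\ge\max(n,n_\star)$ and $H_l\le2^{\delta n'/4}$. Use the conditional version of (5) at level $n'$, without dividing by $Z_{n_\star}$.

For $j\ge n'$, the conditional $L^2$ norm of $H_j$ is at most $\kappa_jH_l\le2^{\delta j/2}$. The terms of the sum are therefore negligible, exactly as in Section 2.4. Sample the first term directly from $\mu_0$, with bound $2e^{\kappa_{n'}}$. Thinning gives the conditional law at expected cost
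$$O\big(e^{\kappa_{n'}}n'4^{n'}\big)\big/\,\mathbb E[e^{-U}\mid\mathcal F_l].$$

Averaging under $\Pi$ cancels the denominator and leaves a constant multiple of $\mathbb E[e^{\kappa_{n'}}n'4^{n'}]$. Now $n'=O(n+n_\star+\log H_l)$, and $\kappa_{n'}$ is polynomial in $n'$. By Lemma 2.3, $H_l$ has stretched exponential tails under $\mu_0$. The expectation is therefore finite. ∎

Repeated use produces the Fourier coefficients of one continuum field with law $\Pi$, each after finite expected time.

## 5 Conclusion

We have shown that the ultraviolet cutoff can be removed from the simulation of every $P(\phi)_2$ model on a torus. Beyond a fixed truncation, the expected cost is of the same order as one Fourier transform of the output. For $\Phi^4_2$ the whole algorithm runs in expected polynomial time.

These are complexity results. The constants and exponents are large, we have bounded only the mean running time, and we make no claim of practical efficiency. For general $P$, our bound for the fixed truncation is exponential in a power of the volume. We have not treated infinite volume. The proof also relies on a density relative to the reference measure, so it does not cover singular targets such as $\Phi^4_3$.

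## Appendix A. Wick polynomials and subsampling

*Proof of Lemma 2.2.* In this proof, a quantity is *moderate* if it is at most $(A(n+2))^{O(1)}$. We take $\kappa_n$ to be a power of $A(n+2)$ that dominates all the moderate factors below.

We have $v_n\le A^2+O(n+1)$. The coefficients of $P_n$ are therefore moderate in absolute value, and its leading coefficient is at least $1/A$. This gives both bounds on $U_n$. With $\zeta=\phi_n-\phi_l$,
$$H_n\le4^q\Big(H_l+\int\zeta^{2q}\,dx\Big).$$
Minkowski's inequality and Gaussian moments give the remaining claims in part 1.

Put $f_j=P_l^{(j)}(\phi_l)$, and let $\widehat f_j$ denote its complex Fourier coefficients. Taylor's formula gives
$$P_n(\phi_n)=\sum_{j=0}^q\frac1{j!}\,f_j\,{:}\zeta^j{:},$$
where the Wick powers are taken with variance $v_n-v_l$. For $j\ge1$ these are centred and independent of $\mathcal F_l$. Hence $(U_n)$ is a martingale, and its mean is $P(0)=0$.

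Wick powers of different degrees are orthogonal, and
$$\mathbb E[{:}\zeta(x)^j{:}\,{:}\zeta(y)^j{:}]=j!\,\big(\mathbb E[\zeta(x)\zeta(y)]\big)^j.$$
Subtracting the conditional variance of $U_n$ from that of $U_{n+1}$ gives
$$\mathbb E[\Delta_n^2\mid\mathcal F_l]=\sum_{j=1}^q\frac1{j!}\sum_{k_1,\dots,k_j}c_{k_1}\cdots c_{k_j}\,\big|\widehat f_j(k_1+\dots+k_j)\big|^2.\tag{7}$$
The inner sum runs over tuples in $(K_{n+1}\setminus K_l)^j$ for which the number $N$ of entries outside $K_n$ is positive. By symmetry we may require $k_1\notin K_n$ and insert the factor $j/N$. Call these tuples *admissible*.

Define a law $\sigma$ on $K_{n+1}$ by choosing $i$ uniformly from $\{0,\dots,n+1\}$ and then a uniform element of $K_i$. A draw costs $O(n+1)$. Considering the smallest $K_i$ that contains $k$ shows that
$$c_k/\sigma(k)\le36A^2(n+2).$$

For each $j\ge1$ with $f_j\ne0$, draw $k_0$ with probability proportional to $|\widehat f_j(k_0)|^2$. Independently draw $k_2,\dots,k_j$ from $\sigma$, and set $k_1=k_0-k_2-\dots-k_j$. If $(k_1,\dots,k_j)$ is admissible, return
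$$\frac{j}{j!\,N}\,\|f_j\|_{L^2(\mathbb T^2)}^2\;c_{k_1}\prod_{i=2}^j\frac{c_{k_i}}{\sigma(k_i)},$$
and otherwise return zero. The sum over $j$ is unbiased for (7). On admissible tuples $c_{k_1}\le4^{-n}$, and $\|f_j\|_{L^2(\mathbb T^2)}^2$ is at most a moderate multiple of $H_l$. This gives the bound in part 2.

All functions involved at level $n$ are trigonometric polynomials of degree at most $2q2^n$ in each variable. Their integrals and Fourier coefficients are computed exactly by fast Fourier transforms on a grid of $O(4^n)$ points. This gives the evaluation costs in parts 2 and 3. Expanding the grid sums lists the polynomial coefficients. ∎

## Appendix B. Computational bounds for Gaussian polynomials

The induction below follows the pattern of the concentration argument of Kim & Vu (2000), with each probability estimate replaced by a change of measure. Unions are sampled as in Karp et al. (1989).

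*Proof of Lemma 2.3(1).* We prove the following by induction on $d$. There is $a=a(d)\ge2$ such that, for $\deg Q\le d$, $\|Q\|_2\le1$ and $s\ge a\log D$, the measure $\mathbf 1\{|Q|>s^a\}\mu_0$ has a positive $(e^{-s},O(D^a))$-sampler. The lemma is the case $d=2q$.

For $d=0$ the event is empty. Let $d\ge1$, let $a'$ be the constant for $d-1$, and put $u=2s$. We will choose $a\ge a'$ large.

Let $h_j$ be the orthonormal Hermite polynomials. Grouping the Hermite expansion of $Q$ by the last variable present gives
$$Q=\mathbb EQ+\sum_{i=1}^D\sum_{j=1}^dQ_{ij}(\xi_1,\dots,\xi_{i-1})\,h_j(\xi_i).$$
Here $\deg Q_{ij}\le d-1$, and the norms $\sigma_{ij}=\|Q_{ij}\|_2$ satisfy $\sum_{i,j}\sigma_{ij}^2\le1$. All of these objects are computable in time polynomial in $D$.

We cover $\{|Q|>s^a\}$ by three kinds of event, and sample each with bound $e^{-u}$.

*Large coordinates.* For $\{\pm\xi_i>u\}$, shift the mean of $\xi_i$ to $\pm u$. On the event, the likelihood ratio is at most $e^{-u^2/2}\le e^{-u}$.

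*Large coefficients.* For $\{|Q_{ij}|>\sigma_{ij}u^{a'}\}$, use the induction hypothesis. The event is empty if $\sigma_{ij}=0$.

*The remaining events.* Let $E_\pm$ be the event that $\pm Q>s^a$ and none of the preceding events occurs. Put $\bar h_j=\mathbb E[h_j(g)\mathbf 1\{|g|\le u\}]$. This has an elementary formula, since $h_j$ times the normal density has an elementary antiderivative for $j\ge1$. Since $\mathbb Eh_j(g)=0$, the Cauchy–Schwarz inequality gives $|\bar h_j|\le\sqrt2e^{-s^2}$. Define
$$y_i=\sum_{j=1}^dQ_{ij}\,\mathbf 1\{|Q_{ij}|\le\sigma_{ij}u^{a'}\}\,\big(h_j(\xi_i)\mathbf 1\{|\xi_i|\le u\}-\bar h_j\big).$$
Each $y_i$ has mean zero given $\xi_1,\dots,\xi_{i-1}$. With $B=C_du^{a'+d}$ for a large enough constant $C_d$, we have everywhere
$$y_i^2\le B^2\sum_j\sigma_{ij}^2.$$

Draw $\xi_1,\dots,\xi_D$ in turn, giving $\xi_i$ the conditional density $1\pm y_i/(2B)$ relative to the standard normal law. This density lies in $[1/2,3/2]$, so rejection sampling takes $3/2$ trials per coordinate on average. Use the weight
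$$w=\mathbf 1_{E_\pm}\prod_{i=1}^D\Big(1\pm\frac{y_i}{2B}\Big)^{-1}.$$
On $E_\pm$ all indicators in $y_i$ equal one. Therefore
$$\Big|Q-\sum_iy_i\Big|\le1+u^{a'}\sqrt{2dD}\,e^{-s^2}\le2B.$$
Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we find on $E_\pm$ that
$$\log w\le-\frac{s^a-2B}{2B}+\frac14.$$
Since $B=C_d(2s)^{a'+d}$ and $s\ge a\log2$, this is at most $-u$ when $a$ is large enough.

There are at most $(d+4)D$ events in the cover. Order them. Multiply the weight of each sampler by the indicator that $|Q|>s^a$ and that its own event is the first to hold. Superposition gives the required measure, with bound $(d+4)De^{-2s}\le e^{-s}$ for large $a$. The cost is polynomial in $D$ and does not depend on $s$. ∎

*Proof of Lemma 2.3(2).* Put $s=t^{1/a}$ and split the event into the shells
$$\{(s+i)^a<|Q|\le(s+i+1)^a\},\qquad i\ge0.$$
By part 1, $|Q|\mu_0$ restricted to the $i$th shell has a positive sampler with bound $(s+i+1)^ae^{-s-i}$. For large $s$ this is at most $\frac13e^{-(s+i)/2}$. These geometric bounds sum to less than $e^{-s/2}$. ∎

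## Appendix C. The lattice proposal

We prove Lemma 3.2. The first two steps are quantitative forms of the approximations of Guerra et al. (1975) and Simon & Griffiths (1973).

**The lattice field.** Let $M=2^{n+1}+1$, so that $A\le M$, and let $\Lambda=(M^{-1}\mathbb Z/\mathbb Z)^2$. The functions $e_k$, $k\in K_n$, form an orthonormal basis for the uniform probability measure on $\Lambda$. For $x\in\Lambda$ put
$$\varphi_x=\sum_{k\in K_n}\sqrt{\tilde c_k}\,\xi_ke_k(x),\qquad
\tilde c_k^{-1}=m^2+4M^2\sum_{i=1}^2\sin^2\big(\pi k^{(i)}/M\big).$$
The map $\xi\mapsto\varphi$ is a linear bijection. Let $\tilde v=\sum_k\tilde c_k$, let $\widetilde P$ be the Wick ordering of $P$ with variance $\tilde v$, and set
$$U^{\rm lat}=M^{-2}\sum_{x\in\Lambda}\widetilde P(\varphi_x).$$

Under the measure proportional to $e^{-U^{\rm lat}}\mu_0$, the field $\varphi$ has Lebesgue density proportional to $e^{-\mathcal H}$, where
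$$\mathcal H(\varphi)=\sum_x\big(g_4\varphi_x^4+g_2\varphi_x^2\big)-\sum_{x\sim y}\varphi_x\varphi_y.$$
The last sum is over nearest neighbour edges, $g_4=\lambda M^{-2}$, and $g_2=2+M^{-2}(m^2/2+\beta-6\lambda\tilde v)$. Each of $g_4$, $1/g_4$ and $|g_2|$ is at most $M^{O(1)}$.

We compare $U^{\rm lat}$ with $U_n$ in complex Fourier coordinates, which are a unitary transform of $\xi$. For $j=2,4$, the difference of the two averaged Wick powers of degree $j$ is a multiple Wiener integral with kernel
$$\prod_{i=1}^j\sqrt{\tilde c_{k_i}}\;\mathbf 1\Big\{\sum_ik_i\in M\mathbb Z^2\Big\}-\prod_{i=1}^j\sqrt{c_{k_i}}\;\mathbf 1\Big\{\sum_ik_i=0\Big\}.$$
Its variance is $j!$ times the sum of the squared kernel.

We have $1\le\tilde c_k/c_k\le1+O(|k|^2/M^2)$. Also, a nonzero sum in $M\mathbb Z^2$ forces $\max_i|k_i|\ge M/j$. The squared kernel is therefore at most
$$O(M^{-2})\,\max_i|k_i|^2\,\prod_ic_{k_i}\;\mathbf 1\Big\{\sum_ik_i\in M\mathbb Z^2\Big\}.$$
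Any one frequency is determined by the others, and $|k|^2c_k\le1$. The sum is thus $O(M^{-2}v_n^{j-1})$, which gives
$$\|U^{\rm lat}-U_n\|_2\le\kappa_n^{O(1)}2^{-n}.$$

Define
$$Q=4^n(U^{\rm lat}-U_n)^2+M^{-2}\sum_x\varphi_x^2.$$
Hypercontractivity gives $\|Q\|_2\le\kappa_n^{O(1)}$. On $G=\{Q\le2^n\}$ we have
$$|U^{\rm lat}-U_n|\le\tfrac12,\qquad\max_x|\varphi_x|\le M^2.\tag{8}$$

**The Ising model.** Let $J$ be even and put $u_i=(2i-1)/(J+1)$. For integers $|s|\le J/2$,
$$\log\frac{\binom J{J/2+s}}{\binom J{J/2}}=-2\sum_{i=1}^{|s|}\operatorname{artanh}u_i=-\alpha_2s^2-\alpha_4s^4-\operatorname{err}(s).\tag{9}$$
The linear and cubic terms of $\operatorname{artanh}$ give
$$\alpha_2=\frac2{J+1}-\frac2{3(J+1)^3},\qquad\alpha_4=\frac4{3(J+1)^3}.$$
The remaining terms give $\operatorname{err}(s)\ge0$, with $\operatorname{err}(s)\le32s^6/J^5$ for $|s|\le J/4$. Set $\operatorname{err}(s)=\infty$ for $|s|>J/2$.

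Put $\eta=(\alpha_4/g_4)^{1/4}$, which is within a factor $M^{O(1)}$ of $J^{-3/4}$. Place $J$ spins with values $\pm1$ at each $x\in\Lambda$, and let $s_x$ be half their sum. Give a spin configuration the weight
$$\exp\Big((\alpha_2-g_2\eta^2)\sum_xs_x^2+\eta^2\sum_{x\sim y}s_xs_y\Big).$$
Take $J$ to be twice a sufficiently large fixed power of $M$. Then $\alpha_2-g_2\eta^2\ge1/J$. This is a ferromagnetic Ising model without external field. It has $M^{O(1)}$ spins, and its nonzero couplings are at least $M^{-O(1)}$. By Lemma D.1 it can be sampled exactly at cost $M^{O(1)}$.

**The proposal.** By (9), the law of $(s_x)$ is proportional to $\exp(-\mathcal H(\eta s)-\sum_x\operatorname{err}(s_x))$. Add independent uniform variables on $(-\eta/2,\eta/2)$ to the values $\eta s_x$. Call the result $\varphi$, and transform it to $\xi$. The law of $\xi$ is proportional to $e^{-\widetilde U}\mu_0$, where
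$$\widetilde U=U^{\rm lat}+\mathcal H(\eta s)-\mathcal H(\varphi)+\sum_x\operatorname{err}(s_x)$$
and $s_x$ is now the integer nearest to $\varphi_x/\eta$. This proves part 3 of Lemma 3.2.

If the power defining $J$ is large enough, the mean value theorem gives, for all $\varphi$,
$$|\mathcal H(\eta s)-\mathcal H(\varphi)|\le\eta M^{O(1)}\sum_x(1+\varphi_x^4)\le M^{-12}\sum_x(1+\varphi_x^4).\tag{10}$$
Since $M^{-10}\le\lambda/2$, this error removes at most half of the quartic term of $U^{\rm lat}$. Together with $\operatorname{err}\ge0$, this gives $\widetilde U\ge-\kappa_n^{O(1)}$ and completes part 1.

On $G$, (8) bounds the right side of (10) by $2M^{-2}$. It also gives $|s_x|\le M^{O(1)}J^{3/4}\le J/4$. Hence
$$\sum_x\operatorname{err}(s_x)\le M^{O(1)}J^{-1/2}\le\tfrac14.$$
So $|\widetilde U-U^{\rm lat}|\le1/2$ on $G$, and part 2 follows from (8). ∎

## Appendix D. Exact simulation of ferromagnets

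Exact sampling of ferromagnetic Ising models in expected polynomial time is known; see Guo & Jerrum (2018). We derive the version with unequal couplings that we need. The removal of the mixing error follows Göbel et al. (2024), and the passage from even subgraphs to random clusters is due to Grimmett & Janson (2009).

**Lemma D.1.** *Consider an Ising model without external field on a simple graph with $v$ vertices and couplings $\gamma_e\ge\gamma$, where $0<\gamma\le1$. It can be sampled exactly in expected time polynomial in $v$ and $\log(1/\gamma)$.*

*Proof.* Let $E$ be the number of edges, $t_e=\tanh\gamma_e$ and $\theta=1/v$. For an edge set $F$, let $\partial F$ be its set of vertices of odd degree, and put
$$\pi(F)\propto\theta^{|\partial F|}\prod_{e\in F}t_e.$$
Jerrum & Sinclair (1993) prove the following. The lazy single-edge Metropolis chain for $\pi$, started from the empty set, is within total variation distance $\varepsilon$ of $\pi$ after an explicit number of steps that is polynomial in $v$, $1/\theta$ and $\log(1/\varepsilon)$.

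Put $\varepsilon_0=8^{-E}$ and $\varepsilon=\varepsilon_02^{-E}\theta^v\prod_et_e$, so that $\varepsilon\le\varepsilon_0\min\pi$. The law $\widehat\pi$ of the chain after that many steps satisfies $(1-\varepsilon_0)\widehat\pi\le\pi$. With probability $1-\varepsilon_0$, run the chain. Otherwise compute $\pi$ and $\widehat\pi$ by enumeration, at cost $4^E$ times a polynomial, and draw from $(\pi-(1-\varepsilon_0)\widehat\pi)/\varepsilon_0$. This samples $\pi$ exactly in expected polynomial time.

Repeat until $\partial F=\emptyset$. By the high temperature expansion, $\pi(\partial F=S)/\pi(\partial F=\emptyset)$ equals $\theta^{|S|}$ times an Ising correlation. It is therefore at most $\theta^{|S|}$, and each attempt succeeds with probability at least $(1+\theta)^{-v}\ge1/e$.

Now add each absent edge independently with probability $t_e$, obtaining an edge set $\omega$. If $\omega$ has $c(\omega)$ components, it has $2^{|\omega|-v+c(\omega)}$ even subgraphs. Its probability is thus proportional to
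$$2^{c(\omega)}\prod_{e\in\omega}\frac{2t_e}{1-t_e}=2^{c(\omega)}\prod_{e\in\omega}\big(e^{2\gamma_e}-1\big).$$
This is the random cluster measure. Giving its components independent uniform signs yields the Ising model (Edwards & Sokal, 1988). ∎
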